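\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\E}{\mathbb E}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\e}{\epsilon}

\title{Beyond Deterministic Fixes: Competitive Fairness Resolution\\
in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online resolution of fairness complaints when a fix can have
arbitrary random side effects. The system is a Markov Decision Process with
$n$ states and diameter $\Delta$, and the benchmark knows all future
complaints. We show that the competitive ratio is governed by the number $r$
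of versions of the system that the algorithm may keep. For every fixed $r$,
including the ordinary case $r=1$, the optimal worst-case ratio is
$\Theta(\Delta^{1/r}\log n)$ once $n$ exceeds a polynomial in $\Delta$.
With $\log\Delta$ versions, it is polylogarithmic in $n$ and $\Delta$ for
every process. A single version already gives a polylogarithmic ratio for
metric spaces with arbitrary random restarts, and for pipelines with a
bounded number of random stages. This extends the polylogarithmic guarantees
known for metrical task systems to actions with random outcomes. We give an
explicit algorithm for a stochastic setting and pass to the adversarial
setting by duality.
\end{abstract}

\section{Introduction}

A deployed learning system is judged by many fairness criteria, and some of
them cannot hold together \citep{kmr}. \citet{acmm} proposed to let user
complaints decide which criteria to enforce at each time. In their model, a
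criterion is fixed at a price, and its neighbors in a conflict graph become
unfixed. For adversarial complaints of size at most $B$, they gave an
algorithm whose cost is within a factor $2B+4$ of the best sequence of fixes
in hindsight.

That guarantee depends on the effect of a fix being certain and pairwise.
Actual interventions are less predictable. Collecting data or retraining with
a new penalty may fail, and may break other criteria in a way that depends on
the current model. A cheap change can be expensive to reverse. Awasthi et al.\
describe their stochastic setting as a Markov Decision Process (MDP), and
observe that handling arbitrary criteria calls for assumptions on its
transitions.

What can be guaranteed when the transitions are arbitrary? With $k$ criteria
there are up to $n=2^k$ states, so a useful competitive ratio must be
polylogarithmic in $n$. Such ratios are known when moves are deterministic and
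their costs form a metric \citep{bbbt,bcll}. Random outcomes do not reduce to
that case. If retraining costs one and returns a uniformly random state, then
reaching a given half of the states costs two, whereas reaching a given state
costs $n$. Replacing actions by distances between states therefore loses a
factor of order $n$.

We answer the question in terms of a resource that practitioners already use,
namely saved versions of the system. Let $\Delta$ bound the expected cost of
steering from one state to another, in units of the cheapest action. We prove
three results.
\begin{itemize}
\item With $r$ versions, counting the deployed one, every MDP admits a
competitive ratio of $O(r^2\Delta^{1/r}\log(rn))$. The bound does not depend
on the number of actions, on the horizon, or on the size and form of the
losses.
\item This is optimal up to a factor polynomial in $r$, even when losses are
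additive over unfixed criteria. In particular, there are systems with $k$
criteria whose optimal ratio is $2^{\Omega(k)}$ with one version and $O(k^3)$
with $k$ versions.
\item Two broad classes need no saved version for a polylogarithmic ratio:
systems that combine reversible tuning with random retraining, and pipelines
such as pre-processing, training and post-processing. Here the algorithm and
the benchmark have the same resources.
\end{itemize}

Section~\ref{sec:model} sets out the model. Section~\ref{sec:stoch} treats
complaints drawn from a known distribution, with arbitrary dependence across
time. Section~\ref{sec:adv} removes the distribution and gives the lower
bound. The proofs are in the appendices.

\section{Fairness Resolution Model}
\label{sec:model}

The system has a finite set $\cS$ of $n\ge2$ states and starts in $x_0$. In
the fairness application, $\cS\subseteq\{0,1\}^k$ records which criteria are
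fixed. Each state $x$ has finitely many actions. Action $a$ has a \emph{fixing
cost} $c(x,a)\ge1$ and leads to a state drawn afresh from a known distribution
$P(\cdot\mid x,a)$. The state changes only through actions. The MDP has
\emph{diameter at most} $\Delta$ if, for all $x$ and $y$, some policy leads
from $x$ to $y$ at expected cost at most $\Delta$. We take $\Delta\ge2$ and
write $\log$ for the base-two logarithm.

In round $t$, the complaints are announced as a function
$\ell_t\colon\cS\to[0,\infty)$. A policy then takes any finite number of
actions, observing each outcome, and pays $\ell_t$ at the state where it
stops. This is the usual convention for task systems. For a sequence
$\sigma=(\ell_1,\dots,\ell_T)$, let $\Loss(\pi,\sigma)$ and
$\Fix(\pi,\sigma)$ be the expected complaint loss and expected fixing cost of
a policy $\pi$. The benchmark is
\[
\OPT(\sigma)=\min_\pi\,\bigl[\Loss(\pi,\sigma)+\Fix(\pi,\sigma)\bigr],
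\]
where $\pi$ knows all of $\sigma$ but not the future outcomes of its actions.
An online algorithm is \emph{$\alpha$-competitive} if its expected total cost
on every fixed $\sigma$ is at most $\alpha\,\OPT(\sigma)$ plus a constant
independent of $\sigma$.

The conflict graph of \citet{acmm} gives such an MDP, after splitting each
price evenly between fixing and unfixing and rescaling. Since $\ell_t$ is
arbitrary, it can also express the dependencies among criteria that their
correlation sets describe.

\textbf{Versions.} An algorithm with $r$ \emph{versions} has registers
$0,\dots,r-1$, each holding a state, initially $x_0$. It may apply an action
to any register at the usual cost. It may also permute the registers, or copy
one onto another, for free. The loss is charged at register $0$, the deployed
version. The case $r=1$ is the ordinary problem, and the benchmark always has
one version. A register holds an actual copy of the system, so remembering the
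name of a state does not allow one to return to it.

\textbf{Scope.} Our results are information-theoretic. We make no claim about
running time, and the adversarial algorithm comes from an existence argument.

\section{Stochastic Setting}
\label{sec:stoch}

\subsection{Description}

Here $\sigma$ is drawn from a known prior with finite support. Each $\sigma$
comes with a \emph{plan} $\pi_\sigma$. This is a deterministic policy whose
decision depends only on the round and the current state, and which completes
every round from every state at finite expected cost. For any positive
weighting of $\Loss$ and $\Fix$, some plan is optimal among all policies. This
follows by backward induction, since each round is a stochastic shortest path
problem with positive costs \citep{bt}.

Imagine a run of $\pi_\sigma$ that the algorithm does not observe. Let $X_t$
be its state after round $t$, and let $M=\E[\Fix(\pi_\sigma,\sigma)]$. The
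complaints $\ell_{\le t}$ received so far induce a posterior distribution on
$X_t$. We will keep the law of the deployed state below $1+\e$ times this
posterior, state by state. That controls the complaint loss whatever the
losses are. The task is to do so with fixing cost comparable to $M$.

\subsection{Algorithm}

\paragraph{Case $r=1$.} Suppose that the deployed state has law $\rho$ and
that the new posterior is $\nu$. Given a tolerance $\eta\in(0,1]$, we remove
the mass above $(1+\eta)\nu$ and refill in proportion to $\nu$:
\begin{equation}
\label{eq:refill}
\rho'(y)=\min\{\rho(y)+\theta\nu(y),\ (1+\eta)\nu(y)\}.
\end{equation}
Here $\theta\ge0$ is the least value for which $\rho'$ sums to one. It exists
because the sum is at most one at $\theta=0$ and at least one at $\theta=1$.
By rejection sampling, the change takes at most $\theta$ draws from $\nu$ in
expectation. We never need to aim at a particular state, which is what makes
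the rule suitable for random actions. The next lemma pays for the draws with
the progress made in predicting the hidden state.

\begin{lemma}
\label{lem:refill}
Let $\rho,\nu$ be distributions on a finite set $\cY$, and let
$\delta=\eta/(2|\cY|)$. Then the update \eqref{eq:refill} satisfies
\[
\sum_y\nu(y)\ln\frac{\rho'(y)+\delta}{\rho(y)+\delta}\ \ge\ \frac{\eta\theta}{6}.
\]
\end{lemma}

For constant $\eta$, this gives $O(\log n)$ draws for each change of $X_t$.
A draw can always be produced at cost $\Delta$, which leads to the ratio
$O(\Delta\log n)$.

\paragraph{General case.} Draws become cheaper if we hold a recent state of
the hidden run and replay the plan from there. That recent state is itself
unknown, so we track it by replaying from an older one, and so on. We describe
the scheme abstractly because we will use it three times.

Attach to the hidden run \emph{labels} $Y_0(t),\dots,Y_{r-1}(t)$ in a finite
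set $\cY$. They are deterministic at $t=0$, and $Y_0(t)=X_t$. Write
$V_j(t)=(Y_{j+1}(t),\dots,Y_{r-1}(t))$ and
\[
\nu_t^j(y\mid v)=\Pr\bigl[Y_j(t)=y\mid \ell_{\le t},\,V_j(t)=v\bigr].
\]
Let $N_j$ be the expected number of rounds in which $(Y_j,V_j)$ changes. The
algorithm holds its own labels $y_0,\dots,y_{r-1}$. A \emph{level-$j$ trial}
in round $t$ is a procedure whose output, conditionally on the algorithm's
past, has law $\nu_t^j(\cdot\mid y_{j+1},\dots,y_{r-1})$.
Figure~\ref{alg} gives the algorithm.

\begin{figure}[t]
\centering
\fbox{\parbox{0.96\textwidth}{
{\bf Input:} the prior, the plans, the labels, and $\eta=\e/(2r)$.
\begin{enumerate}
\item Set $y_j=Y_j(0)$. For all $j,v$, let $\rho_0^j(\cdot\mid v)$ be the
point mass at $Y_j(0)$.
\item In round $t$, for all $j,v$ with $\Pr[V_j(t)=v\mid\ell_{\le t}]>0$,
apply \eqref{eq:refill} to $\rho_{t-1}^j(\cdot\mid v)$ and
$\nu_t^j(\cdot\mid v)$ to obtain $\rho_t^j(\cdot\mid v)$ and $\theta_t^j(v)$.
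Leave the other distributions unchanged.
\item For $j=r-1,\dots,0$, let $\rho,\rho',\nu,\theta$ be the quantities of
step 2 at $v=(y_{j+1},\dots,y_{r-1})$, and let
$\kappa=\min\{\rho,(1+\eta)\nu\}$.
\begin{enumerate}
\item If a higher label was discarded in this round, repeat level-$j$ trials,
accepting output $y$ with probability $\rho'(y)/((1+\eta)\nu(y))$.
\item Otherwise, keep $y_j$ with probability $\kappa(y_j)/\rho(y_j)$. If it is
not kept, \emph{discard} it and repeat level-$j$ trials, accepting output $y$
with probability $(\rho'(y)-\kappa(y))/(\theta\nu(y))$.
\end{enumerate}
When trials are run, the first accepted output becomes $y_j$.
\item End the round in state $y_0$.
\end{enumerate}}}
\caption{Online algorithm for tracking the hidden run.}
\label{alg}
\end{figure}

\begin{proposition}
\label{prop:track}
Let $\e\in(0,1]$ and $K\ge2$. Suppose that every level-$j$ trial has
conditional expected cost at most $WK^{j+1}$. Then the algorithm of
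Figure~\ref{alg} satisfies $\E[\ell_t(y_0)]\le(1+\e)\E[\ell_t(X_t)]$ in every
round, and the total expected cost of its trials is at most
\[
\frac{72\,rW}{\e}\,\ln\Bigl(1+\frac{4r|\cY|}{\e}\Bigr)
\sum_{j=0}^{r-1}K^{j+1}N_j .
\]
\end{proposition}

\paragraph{Checkpoints.} Let $K=\max\{2,\Delta^{1/r}\}$. Let $w(s,x,t)$ be the
expected fixing cost of $\pi_\sigma$ in rounds $s+1,\dots,t$, starting from
$x$ after round $s$. We define times $\tau_j(t)$ and checkpoints
$Z_j(t)=X_{\tau_j(t)}$, with $\tau_j(0)=0$ and $\tau_0(t)=t$. Level
$j\in\{1,\dots,r-1\}$ \emph{expires} in round $t$ if
\[
w\bigl(\tau_j(t-1),Z_j(t-1),t\bigr)\ge K^j .
\]
It is \emph{renewed} if it or a higher level expires, and then $\tau_j(t)=t$.
Otherwise $\tau_j(t)=\tau_j(t-1)$. Thus
$\tau_{r-1}(t)\le\dots\le\tau_0(t)$. Let $H_j(t)$ consist of $\sigma$ and the
sequence $X_0,\dots,X_{\tau_j(t)}$.

Expiry depends on expected cost rather than realized cost. As a result,
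knowing that a checkpoint is still current reveals nothing about the outcomes
that follow it, and replaying from it is unbiased.

\begin{lemma}
\label{lem:check}
Let $1\le j\le r-1$.
\begin{enumerate}
\item[(a)] For fixed $\sigma$ and $t$, the time $\tau_j(t)$ is a stopping time
of $(X_s)$. Given $H_j(t)$, the run continues as a fresh run of $\pi_\sigma$
from $Z_j(t)$ after round $\tau_j(t)$, and its expected fixing cost through
round $t$ is less than $K^j$.
\item[(b)] The expected number of renewals of level $j$ is at most $2M/K^j$.
\end{enumerate}
\end{lemma}

Take $Y_j=Z_j$ and keep $y_j$ in register $j$. A trial at level $j<r-1$ first
draws an imagined value of $H_{j+1}(t)$ from its law given $\ell_{\le t}$ and
the higher labels. It copies register $j+1$ onto register $j$, and there
executes the actions of the imagined plan for rounds
$\tau_{j+1}(t)+1,\dots,\tau_j(t)$. This replay takes place within the current
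round. A trial at level $r-1$ draws a state from $\nu_t^{r-1}$ and steers
register $r-1$ to it.

\begin{theorem}
\label{thm:stoch}
Consider an MDP with $n$ states and diameter at most $\Delta$. For every
$r\ge1$, $\e\in(0,1]$, prior and choice of plans, this algorithm uses $r$
versions and satisfies
\[
\E[\Loss(\cA,\sigma)]\le(1+\e)\E[\Loss(\pi_\sigma,\sigma)],\qquad
\E[\Fix(\cA,\sigma)]\le RM,
\]
where $R=144\,\e^{-1}r^2\max\{2,\Delta^{1/r}\}\ln(1+4rn/\e)$.
\end{theorem}

The registers are used as a stack, so each action is undone at most once.
Charging each restoration the cost of the actions it undoes would therefore at
most double the fixing cost.

\subsection{Beyond saved versions}

Some systems can stand in for their own saved versions. We consider two
classes.

\paragraph{Tuning and retraining.} A \emph{tuning step} is a deterministic
action that can be reversed by a tuning step of equal cost. A
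\emph{retraining} is an action available in every state, with a cost and an
outcome distribution that do not depend on the state. The first class consists
of MDPs in which every action is of one of these two kinds. It includes every
finite metric space together with any finite collection of random restarts.

\paragraph{Pipelines.} In a \emph{pipeline of depth $d$}, states are tuples
$(x^1,\dots,x^d)$ and each action has a stage $i\in\{1,\dots,d\}$. The action
preserves $x^1,\dots,x^{i-1}$ and redraws the remaining coordinates. Its
availability, cost and outcome distribution may depend arbitrarily on the
preserved coordinates, but not on the others. For instance, training depends
on the data and replaces both the model and its post-processing.

\begin{theorem}
\label{thm:single}
Consider a pipeline of depth $d$, or an MDP of tuning steps and retrainings,
for which we set $d=1$. For every $\e\in(0,1]$, prior and choice of plans,
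there is an algorithm with one version that satisfies the loss bound of
Theorem~\ref{thm:stoch} and $\E[\Fix(\cA,\sigma)]\le R'(M+\Delta)$, where
\[
R'=O\bigl(\e^{-1}d^2\log^2\Delta\cdot\log(\e^{-1}nd\log\Delta)\bigr).
\]
\end{theorem}

The proof labels each checkpoint only by the part of it that later actions
have not overwritten. That part can be recovered from the deployed system.

\section{Adversarial Setting}
\label{sec:adv}

We now let an oblivious adversary choose the complaints. The bounds of
Section~\ref{sec:stoch} hold for every prior and every horizon, so duality
turns them into a guarantee for each individual sequence.

\begin{theorem}
\label{thm:adv}
Consider an MDP with $n$ states and diameter at most $\Delta$. For all
$r\ge1$, $\e\in(0,1]$ and $\beta>0$, there is a randomized online algorithm
$\cA$ with $r$ versions such that, for every sequence $\sigma$ and every
policy $\pi$,
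\[
\Loss(\cA,\sigma)+\beta\,\Fix(\cA,\sigma)\ \le\
(1+\e)\Loss(\pi,\sigma)+\beta R\,\Fix(\pi,\sigma).
\]
For the MDPs of Theorem~\ref{thm:single}, the same holds with one version,
with $R'(\Fix(\pi,\sigma)+\Delta)$ in place of $R\,\Fix(\pi,\sigma)$.
\end{theorem}

Taking $\beta=\e=1$ gives the competitive ratio
$O(r^2\Delta^{1/r}\log(rn))$, with no additive constant. Taking $\beta=1/R$
keeps the complaint loss below $(1+\e)\OPT$, with fixing cost at most
$2R\cdot\OPT$.

To see why a power of $\Delta$ appears, consider a system that moves one way
around a cycle and chooses a bit at every step. After each step, the
complaints reveal which bit was right. An algorithm with one version errs half
of the time, and must then go around the whole cycle. A second version kept
one step behind repairs this example. The adversary can respond by placing
choices at $r$ different time scales, since $r-1$ spare versions cannot
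protect all of them.

\begin{theorem}
\label{thm:lower}
Let $r\ge1$, $\Delta\ge2^{r+1}$ and
$k\ge\max\{4\log\Delta,\,16r^2\lceil\log 2r\rceil\}$. There is an MDP on a
subset of $\{0,1\}^k$, with diameter at most $\Delta$, on which every
randomized algorithm with $r$ versions has competitive ratio at least
\[
\frac{k\,\Delta^{1/r}}{2^{13}\,r^3\lceil\log 2r\rceil}.
\]
Its actions are deterministic and have unit cost, and every loss used is a sum
of losses over unfixed criteria.
\end{theorem}

\begin{corollary}
For every fixed $r$, and $k,\Delta$ as in Theorem~\ref{thm:lower}, the optimal
worst-case competitive ratio over systems with $k$ criteria and diameter at
most $\Delta$ is $\Theta(k\Delta^{1/r})$. For $\Delta=2^{k/4}$, it is
$2^{\Omega(k)}$ with one version and $O(k^3)$ with $k$ versions.
\end{corollary}

\section{Related Work}

The complaint-driven model is due to \citet{acmm}. Their ratio is independent
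of $k$, and Theorem~\ref{thm:lower} shows that this feature is lost under
general transitions. \citet{cmm} extend the model to continuous states that
the learner sets directly, and study regret.

Task systems were introduced by \citet{bls}, who proved that $2n-1$ is the
optimal deterministic ratio for metric costs and gave an $O(n^2)$ bound for
asymmetric costs. For metrics, \citet{bbbt} obtained the first polylogarithmic
randomized ratio, and the optimal worst-case ratio is $\Theta(\log^2n)$
\citep{bcll,bcr}. These are the closest earlier results. They are sharper than
ours on metric spaces, but they require deterministic moves. We know of no
earlier polylogarithmic ratio for general MDPs with saved versions, or for the
two classes of Theorem~\ref{thm:single}.

Work on MDPs with adversarial losses usually measures regret against one fixed
policy \citep{ekm,lt}. Our benchmark may change its behavior in every round.
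On the other hand, our algorithm may wait, or act several times between
complaints. Returning to visited states is known to improve sample complexity
in reinforcement learning \citep{mfr}. Saved versions are a bounded form of
that ability, and an instance of resource augmentation in the sense of
\citet{st}.

Several ingredients of the proofs have precedents. Passing through a prior is
standard in regret analysis \citep{aabr,bdkp}, as is charging posterior
sampling to information gained \citep{rv}. A shifted logarithmic potential
underlies the tracking of experts and its use for task systems \citep{hw,bb}.
\citet{cl} regularize conditional distributions along a tree, and \citet{gvw}
use a keep-or-resample step. Geometrically spaced checkpoints appear in
reversible computation \citep{ben} and in automatic differentiation
\citep{gri}. What we add is the update \eqref{eq:refill}, which needs only
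samples from the posterior, together with checkpoints from which such samples
can be replayed cheaply.

\section{Conclusion}

We determined how the competitive ratio of fairness resolution in an arbitrary
MDP depends on the number $r$ of versions kept, up to a factor polynomial in
$r$. We also identified two classes of systems in which random outcomes are
compatible with a polylogarithmic ratio without any saved version. It remains
open to close the gap in $r$, to decide whether the polylogarithmic bounds can
be made independent of $\Delta$, and to attain them efficiently or with
unknown transitions.

\begin{thebibliography}{99}
\small
\bibitem[Abernethy et al.(2009)]{aabr} J.~Abernethy, A.~Agarwal, P.~Bartlett,
and A.~Rakhlin. A stochastic view of optimal regret through minimax duality.
\emph{COLT}, 2009.
\bibitem[Awasthi et al.(2020)]{acmm} P.~Awasthi, C.~Cortes, Y.~Mansour, and
M.~Mohri. Beyond individual and group fairness. arXiv:2008.09490, 2020.
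\bibitem[Bartal et al.(1997)]{bbbt} Y.~Bartal, A.~Blum, C.~Burch, and
A.~Tomkins. A polylog($n$)-competitive algorithm for metrical task systems.
\emph{STOC}, 1997.
\bibitem[Bennett(1989)]{ben} C.~Bennett. Time/space trade-offs for reversible
computation. \emph{SIAM J. Comput.}, 1989.
\bibitem[Bertsekas and Tsitsiklis(1991)]{bt} D.~Bertsekas and J.~Tsitsiklis.
An analysis of stochastic shortest path problems. \emph{Math. Oper. Res.},
1991.
\bibitem[Blum and Burch(2000)]{bb} A.~Blum and C.~Burch. On-line learning and
the metrical task system problem. \emph{Machine Learning}, 2000.
\bibitem[Borodin et al.(1992)]{bls} A.~Borodin, N.~Linial, and M.~Saks. An
optimal on-line algorithm for metrical task system. \emph{J. ACM}, 1992.
\bibitem[Bubeck et al.(2015)]{bdkp} S.~Bubeck, O.~Dekel, T.~Koren, and
Y.~Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension.
\emph{COLT}, 2015.
\bibitem[Bubeck et al.(2021)]{bcll} S.~Bubeck, M.~Cohen, J.~Lee, and
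Y.~T.~Lee. Metrical task systems on trees via mirror descent and unfair
gluing. \emph{SIAM J. Comput.}, 2021.
\bibitem[Bubeck et al.(2023)]{bcr} S.~Bubeck, C.~Coester, and Y.~Rabani. The
randomized $k$-server conjecture is false! \emph{STOC}, 2023.
\bibitem[Coester and Lee(2019)]{cl} C.~Coester and J.~Lee. Pure entropic
regularization for metrical task systems. \emph{COLT}, 2019.
\bibitem[Cortes et al.(2026)]{cmm} C.~Cortes, Y.~Mansour, and M.~Mohri. Beyond
binary: Continuous state optimization with graph-structured objectives.
arXiv:2608.09366, 2026.
\bibitem[Even-Dar et al.(2009)]{ekm} E.~Even-Dar, S.~Kakade, and Y.~Mansour.
Online Markov decision processes. \emph{Math. Oper. Res.}, 2009.
\bibitem[Geulen et al.(2010)]{gvw} S.~Geulen, B.~V\"ocking, and M.~Winkler.
Regret minimization for online buffering problems using the weighted majority
algorithm. \emph{COLT}, 2010.
\bibitem[Griewank(1992)]{gri} A.~Griewank. Achieving logarithmic growth of
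temporal and spatial complexity in reverse automatic differentiation.
\emph{Optim. Methods Softw.}, 1992.
\bibitem[Herbster and Warmuth(1998)]{hw} M.~Herbster and M.~Warmuth. Tracking
the best expert. \emph{Machine Learning}, 1998.
\bibitem[Kleinberg et al.(2017)]{kmr} J.~Kleinberg, S.~Mullainathan, and
M.~Raghavan. Inherent trade-offs in the fair determination of risk scores.
\emph{ITCS}, 2017.
\bibitem[Li and Tsuchiya(2026)]{lt} M.~Li and T.~Tsuchiya. Minimax optimal
regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511,
2026.
\bibitem[Mhammedi et al.(2024)]{mfr} Z.~Mhammedi, D.~Foster, and A.~Rakhlin.
The power of resets in online reinforcement learning. \emph{NeurIPS}, 2024.
\bibitem[Russo and Van Roy(2016)]{rv} D.~Russo and B.~Van Roy. An
information-theoretic analysis of Thompson sampling. \emph{JMLR}, 2016.
\bibitem[Sleator and Tarjan(1985)]{st} D.~Sleator and R.~Tarjan. Amortized
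efficiency of list update and paging rules. \emph{Commun. ACM}, 1985.
\end{thebibliography}

\appendix

\section{Stochastic Setting}

\begin{proof}[Proof of Lemma~\ref{lem:refill}]
Let $g(y)=\frac{\nu(y)}{\rho'(y)+\delta}-\frac1{1+\eta}$. Since
$\ln(a/b)\ge(a-b)/a$ and $\sum_y(\rho'(y)-\rho(y))=0$, the left-hand side is
at least $\sum_yg(y)(\rho'(y)-\rho(y))$.

For each $y$ we have $\rho'(y)-\rho(y)\le\theta\nu(y)$. If this inequality is
strict, then $\rho'(y)=(1+\eta)\nu(y)$ and so $g(y)<0$. In either case,
$g(y)(\rho'(y)-\rho(y))\ge\theta\nu(y)g(y)$. Finally,
$\sum_y(\rho'(y)+\delta)=1+\eta/2$, so the Cauchy--Schwarz inequality gives
\[
\sum_y\nu(y)g(y)=\sum_y\frac{\nu(y)^2}{\rho'(y)+\delta}-\frac1{1+\eta}
\ge\frac1{1+\eta/2}-\frac1{1+\eta}\ge\frac\eta6. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
The quantities $\rho_t^j$ and $\theta_t^j$ are functions of $\ell_{\le t}$
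alone.

\emph{Law of the labels.} We claim that, given the complaints, the algorithm's
labels after round $t$ have law
$\prod_j\rho_t^j(y_j\mid y_{j+1},\dots,y_{r-1})$. We use induction on $t$ and,
within a round, downward induction on $j$.

The outputs and decisions at levels above $j$ do not depend on $y_j$. Hence,
given these and the old higher labels $v^{\rm old}$, the old label $y_j$ has
law $\rho_{t-1}^j(\cdot\mid v^{\rm old})$. In case (a), rejection sampling
produces the law $\rho'$. In case (b), we have $v=v^{\rm old}$ and
$0\le\rho'-\kappa\le\theta\nu$. The kept mass is $\kappa$ and the resampled
mass is $\rho'-\kappa$, so the law is again $\rho'$. Since
$\rho'\le(1+\eta)\nu$, the labels chosen so far have positive posterior
probability, and the next level is well defined. This proves the claim.

Multiplying over the levels shows that the joint law of the labels is at most
$(1+\eta)^r\le1+\e$ times the posterior law of
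$(Y_0(t),\dots,Y_{r-1}(t))$. The same then holds for every marginal. Since
$\ell_t$ is nonnegative and known in round $t$, the loss bound follows.

\emph{Total refill.} Fix $j$. Let $\delta=\eta/(2|\cY|)$ and
$\Lambda=\ln(1+1/\delta)=\ln(1+4r|\cY|/\e)$. Define
\[
\Phi_t=\ln\bigl(\rho_t^j(Y_j(t)\mid V_j(t))+\delta\bigr),\qquad
\Phi_t^-=\ln\bigl(\rho_{t-1}^j(Y_j(t)\mid V_j(t))+\delta\bigr).
\]
Conditioning on $\ell_{\le t}$ and $V_j(t)$, Lemma~\ref{lem:refill} gives
$\E[\Phi_t-\Phi_t^-]\ge\frac\eta6\E[\theta_t^j(V_j(t))]$. The difference
$\Phi_t^--\Phi_{t-1}$ is always at least $-\Lambda$, and is zero unless
$(Y_j,V_j)$ changes. Also $\Phi_T\le\Phi_0=\ln(1+\delta)$. Summing over $t$
yields
\[
\sum_t\E[\theta_t^j(V_j(t))]\le6\Lambda N_j/\eta .
\]
Let $\Theta_j$ be the same sum with the algorithm's higher labels after round
$t$ in place of $V_j(t)$. By the domination proved above,
$\Theta_j\le12\Lambda N_j/\eta=24r\Lambda N_j/\e$.

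\emph{Cost.} In case (b), a discard has probability
$p=\sum_y(\rho'(y)-\kappa(y))\le\theta$, and each subsequent trial is accepted
with probability $p/\theta$. Thus the expected number of discards at level
$j$, and the expected number of level-$j$ trials in case (b), are both at most
$\Theta_j$. A discard at level $j$ invokes case (a) once at each lower level,
with $1+\eta\le2$ expected trials. These cost at most
$2W\sum_{i<j}K^{i+1}\le2WK^{j+1}$ in expectation. Whether a trial is run is
decided before it starts, so expected counts may be multiplied by the
conditional cost bounds. The total is at most $\sum_j3WK^{j+1}\Theta_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:check}]
Fix $\sigma$, so that $(X_s)$ is a Markov chain. The first renewal of level
$j$ after round $s$ occurs in the first round $u>s$ such that
$w(\tau_i(s),Z_i(s),u)\ge K^i$ for some $i\ge j$. This round, and the set of
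levels $i\ge j$ that expire in it, are determined by $X_0,\dots,X_s$.

(a) The event $\tau_j(t)=s$ says that $\tau_j(s)=s$ and that there is no
renewal in rounds $s+1,\dots,t$. It is therefore determined by
$X_0,\dots,X_s$. The strong Markov property gives the law of the continuation.
Its expected cost is $w(\tau_j(t),Z_j(t),t)$. This is zero if the level was
renewed in round $t$, and is less than $K^j$ otherwise.

(b) The renewals of level $j$ cut time into intervals. At the start of an
interval, we know when it ends and whether level $j$ itself expires then. If
it does, the conditional expected fixing cost in the interval is at least
$K^j$. The intervals are disjoint, so after averaging over $\sigma$, level $j$
expires at most $M/K^j$ times in expectation. Every renewal comes from an
expiry at a level $i\ge j$, and $\sum_{i\ge j}K^{-i}\le2K^{-j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
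Let $j<r-1$. Both $\ell_{\le t}$ and $V_j(t)$ are functions of $H_{j+1}(t)$.
By Lemma~\ref{lem:check}(a), the replay has the law of the hidden run given
$H_{j+1}(t)$, and it can recognize $\tau_j(t)$ on reaching it. Its output
therefore has law $\nu_t^j(\cdot\mid v)$, and its expected cost is at most
$K^{j+1}$. A trial at level $r-1$ costs at most $\Delta\le K^r$. A level-$j$
trial alters only register $j$.

For $j\ge1$, the pair $(Y_j,V_j)$ changes only when level $j$ is renewed, so
$N_j\le2M/K^j$. Every action costs at least one, so
$N_0\le M+2M/K\le2M$. Apply Proposition~\ref{prop:track} with $W=1$ and
$\cY=\cS$.
\end{proof}

\section{Beyond saved versions}

We prove Theorem~\ref{thm:single}. In this appendix, $r$ counts only the
levels of Figure~\ref{alg}. The labels are stored as names, and there is one
physical system. In each case we define labels, bound $N_j$, and implement the
trials so that the system ends every round in state $y_0$.

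\subsection{Tuning and retraining}

Let $r=\lceil\log\Delta\rceil$, so that $K=2$, and use the checkpoints of
Lemma~\ref{lem:check}. Set $Y_j(t)=\bot$ if the hidden run retrains in rounds
$\tau_j(t)+1,\dots,t$, and $Y_j(t)=Z_j(t)$ otherwise. Then $Y_0(t)=X_t$, and
if one label is $\bot$, so are all higher labels. The plan evolves
deterministically until its next retraining. Hence $Y_j(t)$ is a function of
$H_j(t)$, and $V_j(t)$ is a function of $H_{j+1}(t)$. As before, drawing
$H_{j+1}(t)$ and replaying until $\tau_j(t)$ produces a label with the correct
law.

Between two renewals, a label of level $i\ge1$ changes at most once, namely to
$\bot$. For $j\ge1$ it follows that
\[
N_j\le\frac{2M}{2^j}+\sum_{i=j}^{r-1}\Bigl(\frac{2M}{2^i}+1\Bigr)
\le\frac{6M}{2^j}+r .
\]
The final bound also holds for $j=0$, since $X_t$ changes at most $M$ times in
expectation.

We maintain a stack of executed tuning steps. It leads from the highest label
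other than $\bot$, through the lower labels currently held, to the physical
state. There are three kinds of trial.
\begin{itemize}
\item If $y_{j+1}\ne\bot$, reverse and pop tuning steps back to the position
of $y_{j+1}$, and then replay. The replay contains only tuning steps, which we
push.
\item If $y_{j+1}=\bot$, empty the stack. Simulate the replay without acting
until its first retraining, and execute it physically from that action on.
This is possible because retraining does not depend on the state. Suppose that
the output is not $\bot$. Then the retraining implied by $y_{j+1}=\bot$ has
occurred by round $\tau_j(t)$, so the physical state equals the output. The
stack starts anew from there.
\item At level $r-1$, empty the stack and draw a label. If it is a state,
steer to it.
\end{itemize}
Each tuning step is reversed at most once, so reversals at most double the
cost. Proposition~\ref{prop:track}, with $W=1$ and $|\cY|=n+1$, bounds the
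fixing cost by $O(\e^{-1}r^2\log(rn/\e))\cdot(M+2^r)$. Since $2^r<2\Delta$,
this is the claimed bound. \qed

\subsection{Pipelines}

Let $K=4$ and $r=\lceil\log_4\Delta\rceil$. Along the hidden run, each level
$j\ge1$ has a \emph{depth} $D_j\in\{0,\dots,d\}$ and a \emph{mark}, which is a
moment of the run. Initially $D_j=d$ and the mark is the start. They change in
two ways.
\begin{itemize}
\item A \emph{drop} occurs just before the plan takes an action of stage
$i\le D_j$. It sets $D_j=i-1$ and moves the mark to that moment.
\item A \emph{renewal} at the end of round $t$ sets $D_j=d$ and moves the mark
to that moment. It occurs if a higher level is renewed, or if one of the
following holds conditionally on $\sigma$ and the run up to the mark:
\begin{enumerate}
\item[(i)] the expected fixing cost from the mark until the next drop or the
end of round $t$, whichever comes first, is at least $4^j$;
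\item[(ii)] the probability of no further drop through round $t$ is less than
$1/(2d)$.
\end{enumerate}
\end{itemize}
Let $Y_j(t)$ be the first $D_j$ coordinates of $X_t$ after these updates, and
let $Y_0(t)=X_t$. There are at most $(d+1)n$ labels. We always have
$D_{j+1}\le D_j$, so a drop at a higher level is also a drop at level $j$.

\emph{Trials.} Let $j<r-1$. Let $H$ consist of $\sigma$ and the run up to the
mark that level $j+1$ holds after round $t$, and consider a value $h$ of $H$
with positive probability. As long as level $j+1$ does not drop, no higher
level drops, so the renewal times and the labels of all these levels are
determined by $h$. Hence the event $H=h$ says exactly that the run begins with
$h$ and that level $j+1$ has no further drop through round $t$. Moreover,
$V_j(t)$ is a function of $H$.

We maintain that the labels currently held are prefixes of the physical state.
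A level-$j$ trial draws $H$ given $\ell_{\le t}$ and the higher labels. If
$D_{j+1}=d$, the continuation contains no action and the system is already in
the right state. Otherwise, the mark precedes an action of stage $D_{j+1}+1$.
That action depends only on the prefix $y_{j+1}$, so we can execute the plan
physically from the mark. If the plan is about to take an action of stage at
most $D_{j+1}$, we abandon the attempt before that action and start again from
the mark. This never alters $y_{j+1}$.

The first attempt that completes round $t$ has the law of the run given $H$.
We output its level-$j$ label, which is a prefix of the physical state. Level
$j+1$ was not renewed in round $t$, so both (i) and (ii) fail for it. Thus an
attempt has expected cost less than $4^{j+1}$ and succeeds with probability at
least $1/(2d)$. The trial costs at most $2d\cdot4^{j+1}$ in expectation.

At level $r-1$, we draw $X_t$ together with its label from the posterior, and
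steer to that state at cost at most $\Delta\le4^r$. We may therefore take
$W=2d$.

\emph{Changes.} Let $B_j$ be the expected number of renewals of level $j$,
with $B_r=0$. Call the period between consecutive marks a \emph{segment}. A
segment with $D_j=d$ contains no action and evolves deterministically, so it
is never ended by (i) or (ii). Every other segment begins with a drop. There
are at most $d$ drops between renewals, and thus at most $d(B_j+1)$ such
segments in expectation.

At the start of a segment, we know the round in which it will be renewed if no
drop intervenes, and which conditions will then hold. If (i) will hold, the
segment has conditional expected cost at least $4^j$. There are at most
$M/4^j$ such segments in expectation. If (ii) will hold, the segment reaches
that renewal with probability less than $1/(2d)$. Therefore
\[
B_j\le B_{j+1}+\frac{M}{4^j}+\frac{B_j+1}{2},
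\qquad\text{and so}\qquad
B_j\le\sum_{i=j}^{r-1}2^{i-j}\Bigl(\frac{2M}{4^i}+1\Bigr)
\le\frac{4M}{4^j}+2^{r-j}.
\]
For $j\ge1$, the pair $(Y_j,V_j)$ changes only at drops and renewals of level
$j$. At level $0$ there are at most $M$ further changes in expectation. Hence
$N_j=O(d(M/4^j+2^{r-j}))$ for all $j$. Proposition~\ref{prop:track} bounds the
fixing cost by $O(\e^{-1}d^2r^2\log(rdn/\e))\cdot(M+4^r)$, and
$4^r<4\Delta$. \qed

\section{Adversarial Setting}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
Let $J(\cA,\sigma)$ be the left-hand side of the claimed inequality. Let
$b(\sigma)$ be the minimum of the right-hand side over $\pi$, and let
$\pi_\sigma$ be a plan attaining it.

First fix a finite set $\Sigma$ of sequences. Appending zero losses preserves
$b$ and cannot decrease $J$, so we may assume that they have equal length. Let
$C\subseteq\mathbb R^\Sigma$ be the set of vectors that dominate
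$J(\cA,\cdot)$ for some online algorithm with the allowed number of versions.
This set is nonempty and upward closed. It is convex because an algorithm may
choose at random between two others. If $b$ were outside the closure of $C$, a
separating hyperplane would have a nonnegative normal, which we normalize to a
prior $\mu$. We would then have
$\E_\mu[b(\sigma)]<\inf_\cA\E_\mu[J(\cA,\sigma)]$. This contradicts
Theorem~\ref{thm:stoch}, or Theorem~\ref{thm:single} for the second assertion.
Hence, for every $\gamma>0$, some algorithm satisfies $J\le b+\gamma$ on
$\Sigma$.

We pass to all sequences by compactness. Call a \emph{step} a reassignment of
the registers, followed by either one action or the end of the round. An
algorithm is specified by a distribution over the finitely many possible steps
for each finite history of complaints, steps and outcomes. The algorithms thus
form a product of simplices, which is compact. For fixed $\sigma$, the
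expected cost of the first $s$ steps is a polynomial in finitely many
coordinates. Its supremum over $s$ is $J(\cdot,\sigma)$, which is therefore
lower semicontinuous. A round that never ends has infinite cost, because
actions cost at least one.

The sets $\{\cA:J(\cA,\sigma)\le b(\sigma)+\gamma\}$, over all $\sigma$ and
$\gamma>0$, are closed, and any finitely many of them intersect. Any point in
their common intersection is the required algorithm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
K=\lfloor(\Delta/2)^{1/r}\rfloor\ge2,\qquad N=K^r,\qquad
q=\Bigl\lfloor\frac{k}{16r^2\lceil\log2r\rceil}\Bigr\rfloor\ge1,\qquad
Q=4rq .
\]

\emph{The MDP.} A state consists of a counter $p\in\mathbb Z_N$ and words
$b_0,\dots,b_{r-1}$, each of $Q$ symbols from an alphabet of size $2r$. The
counter starts at zero. An action costs one and increments the counter. It
also rewrites, in any chosen way, each word $b_j$ for which $K^j$ divides the
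new counter. Any state can be reached from any other in at most $2N\le\Delta$
actions.

Write the counter and the symbols in binary, and represent each bit by two
criteria, exactly one of which is fixed. This takes
$2\lceil\log N\rceil+8r^2q\lceil\log2r\rceil\le k$ criteria. A \emph{request}
prescribes some bits, and places loss $4N$ on each corresponding criterion
that is unfixed. We may assume that the algorithm satisfies every request.
Indeed, instead of paying, it can steer to a satisfying state and steer back
at the start of the next round.

\emph{The complaints.} In each period $u=1,2,\dots$, a hidden trajectory takes
one action and fills the rewritten words with independent uniform symbols. The
period has an opening round followed by $q$ query rounds. Every one of these
rounds requests the counter value $u\bmod N$. Each query round independently
selects at most one level, choosing $j$ with probability $1/(2K^j)$. If it
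selects $j$, it also picks a uniform position in $b_j$ and requests the hidden
symbol at that position. Following the hidden trajectory costs one per period,
which bounds $\OPT$. We ignore the first $N$ periods, after which all hidden
words are random.

Let $e_j=u\bmod K^j$ for $0\le j<r$, and let $e_r=N-1$. Then
$0=e_0\le\dots\le e_r$. Call the period \emph{good} if $e_j+1\ge K^j/(4r)$ for
all $j$. At least three quarters of any $N$ consecutive periods are good.

Call a query round \emph{fresh} if, when it starts, at most half of the
positions of each current hidden word have been queried. A word of level $j$
lasts $K^j$ periods and receives $q/2$ queries in expectation. By Markov's
inequality and a union bound, a round is fresh with probability at least
$1-rq/Q=3/4$.

\emph{One query.} Condition on the algorithm's history before a fresh query
round of a good period. Define the \emph{lag} of a register with counter $p$
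as $(u-p)\bmod N$. The deployed register has lag zero. The other $r-1$
registers cannot meet all $r$ disjoint intervals $(e_j,e_{j+1}]$. Fix $j$ such
that no lag lies in $(e_j,e_{j+1}]$.

An unqueried symbol is uniform given the algorithm's history. Hence, with
probability at least $\frac1{2K^j}\cdot\frac12\cdot\frac12$, the round selects
level $j$ and an unqueried position, and the requested symbol appears at that
position in none of the $r$ registers. In that event, the state deployed at
the end of the round descends from some register through a chain of $L$
actions, one of which rewrites $b_j$. The chain ends at counter $u\bmod N$, so
$L>e_j$. Also, $L$ is congruent modulo $N$ to the lag of that register. Either
$L\ge N$, or $L$ equals that lag and so exceeds $e_{j+1}$. In both cases
\[
L\ge e_{j+1}+1\ge K^{j+1}/(4r).
\]
The conditional expected cost of the round is thus at least $K/(32r)$.

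In the long run, the algorithm pays at least
$\frac9{16}\cdot\frac{qK}{32r}\ge\frac{qK}{64r}$ per period in expectation,
while $\OPT$ pays at most one. Letting the number of periods grow removes any
additive constant. The bounds $K\ge\Delta^{1/r}/4$ and
$q\ge k/(32r^2\lceil\log2r\rceil)$ complete the proof.
\end{proof}

\end{document}
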